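# Exactly anticipated variance in unbiased active learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling schemes for unbiased active learning are usually chosen to minimise an anticipated variance, in which the unknown labels are averaged out under a working model. We ask whether this variance can be right when the model is wrong, and show that for binary labels it can. In logistic regression, exactly one working model that reproduces the optimal parameter has an optimal scheme whose variance is as anticipated under every label distribution with that parameter. Its sampling probabilities decay as the reciprocal of a margin. The underlying identity also gives a scheme that beats passive learning by a known amount on every labelling with that parameter, and a sequential algorithm with a dimension-free oracle inequality at every sample size. In contrast, leverage sampling can be exponentially worse than anticipated.

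## 1 Introduction

Suppose that a logistic regression model is to be fitted to a pool of $N$ instances with known features, and that only $t$ labels can be bought. An unbiased active learner selects instances at random and corrects for the selection by inverse probability weighting (Bach, 2007; Ganti and Gray, 2012). It then targets the best parameter for the whole pool, whether or not the model is correct.

Imberg et al. (2020) derived the sampling probabilities that minimise the asymptotic prediction error of such a learner. These need no modelling assumptions, but depend on the unobserved labels. The authors therefore passed to the anticipated variance (Isaki and Fuller, 1982) and obtained *leverage sampling*, with probabilities proportional to the square roots of the leverages. Similar steps underlie much later work (Zhang et al., 2021; Imberg et al., 2023; Zrnic and Candès, 2024; Schmutz et al., 2026). The model is thus distrusted in estimation but trusted in design. Is there a working model whose anticipated variance needs no such trust?

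Existing safeguards take other routes. One may mix with uniform sampling (Zrnic and Candès, 2024; Wu et al., 2026). Li et al. (2025) optimise along a path between an active and the uniform scheme, and are asymptotically no worse than either if the best point is estimated consistently. Aronow and Lopatto (2026) find the minimax unbiased strategy for a scalar total of bounded outcomes, without localising at a fitted parameter. Rubin and van der Laan (2008) fit predictions to minimise variance under a given design, and He and Owen (2014) show that the variance of mixture importance sampling is jointly convex in the mixture weights and control variate coefficients. For sequential experiments, Chen et al. (2026) learn predictions and assignment probabilities together, with regret of order $\sqrt{p/t}$ in dimension $p$. Their subjects arrive in arbitrary order, their objective is non-convex, and their comparator uses one probability for all subjects.

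**Contributions** We show that, for binary labels, the joint choice of sampling probabilities and imputed values reduces to minimising one convex loss. Three results follow.

- Every strategy that is not optimal for its own imputed values can be improved by the same explicit amount on all labellings. This includes passive learning, unless all leverages are equal.
- The question above has a unique answer, computed by a $p$-dimensional convex minimisation that uses no labels beyond the fitted parameter.
- The best strategy in a linear class can be learned while sampling, with a finite-sample guarantee that involves no dimension, condition number or assumption on the labels.

Section 2 gives the setting and Section 3 the results. Section 4 compares the schemes on an explicit family of pools. Proofs are in the appendix.

## 2 Actual and anticipated variance in pool-based active learning

The features $x_1,\dots,x_N$ are non-zero and span $\mathbb R^p$. The labels $y_i\in\{-1,1\}$ are fixed. The model mean is $\mu_i(\theta)=\tanh(\theta^Tx_i)$, which is logistic regression with coefficient $2\theta$. The total loss is
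$$\ell_0(\theta)=\sum_i\log(2\cosh\theta^Tx_i)-\theta^TT(y),\qquad T(y)=\sum_iy_ix_i .$$
We assume that it has a minimiser $\theta_0$. With $\tau(\theta)=T(\mu(\theta))$, the score equation reads $\tau(\theta_0)=T(y)$. Hence the labellings with optimal parameter $\theta_0$ are the $\pm1$ vectors in
$$\mathcal N(\theta_0)=\{\nu\in[-1,1]^N:T(\nu)=\tau(\theta_0)\}.$$
The other points of this set are the mean vectors of random labellings. We call its members *calibrated*.

Let $H(\theta)=\sum_i(1-\mu_i^2)x_ix_i^T$, and let $M(\theta)$ have rows $(1-\mu_i^2)x_i^T$. We treat both error criteria of Imberg et al. (2020), each with its own matrix $W$:
$$\mathcal E(\theta,\theta_0)=\ell_0(\theta)-\ell_0(\theta_0),\qquad W=\tfrac12H^{-1};$$
$$\mathcal E(\theta,\theta_0)=\sum_i(\mu_i(\theta)-\mu_i(\theta_0))^2,\qquad W=H^{-1}M^TMH^{-1}.$$
Write $\|v\|_W^2=v^TWv$ and $r_i=\|x_i\|_W$. Propositions 1–3 hold for any fixed positive definite $W$.

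A *strategy* consists of imputed values $g\in(-1,1)^N$ and positive sampling probabilities $\pi$. It draws $I$ from $\pi$ and forms the pseudo-labels
$$\tilde y_i=g_i+\mathbf 1\{I=i\}\,(y_i-g_i)/\pi_i .\tag{1}$$
This is the difference estimator (Cassel et al., 1976). Substituting $\tilde y$ for $y$ gives an unbiased estimator of $\ell_0(\theta)$ for every $\theta$. Since $y_i^2=1$,
$$\mathrm E\|T(\tilde y)-T(y)\|_W^2=V(g,\pi;y)-\|T(y)-T(g)\|_W^2,\tag{2}$$
where
$$V(g,\pi;\nu)=\sum_i\frac{r_i^2(1+g_i^2-2g_i\nu_i)}{\pi_i}.$$
Thus $V$ bounds the actual variance, and equals it when $g$ is calibrated. For $W=W(\theta_0)$, the term that depends on $\pi$ in the expansions of Imberg et al. (2020, Propositions 2 and 3) is $V(\mu(\theta_0),\pi;y)/t$ in our scaling. To first order, their weighted learner is therefore the strategy $(\mu(\theta_0),\pi)$.

If $g$ is also used as a working model for the labels, the anticipated variance is $V(g,\pi;g)$. It is minimised by $\pi_i\propto r_i\sqrt{1-g_i^2}$, and we call such a strategy *matched*. Matched strategies are indexed by scores $m\in\mathbb R^N$:
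$$g_i=\frac{m_i}{\sqrt{1+m_i^2}},\qquad \pi_i=\frac{r_i}{S(m)\sqrt{1+m_i^2}},\qquad S(m)=\sum_i\frac{r_i}{\sqrt{1+m_i^2}}.\tag{3}$$
We write $V(m;\nu)$ for their value of $V$. Their anticipated variance is $S(m)^2$. Leverage sampling is the case $m_i=\sinh(\theta_0^Tx_i)$ under the first criterion.

## 3 Model-free sampling schemes

Our results rest on the convex function
$$L(m;\nu)=\sum_ir_i\Big(\sqrt{1+m_i^2}-\nu_im_i\Big).$$
This is a weighted form of the Matusita loss, known from boosting (Kearns and Mansour, 1999; Nock and Nielsen, 2009). Here it plays the part of a standard deviation.

**Proposition 1**
*Let $\nu\in[-1,1]^N$, let $(g,\pi)$ be any strategy, and put $f_i=r_ig_i/\pi_i$.*

*(a) For every $m$,*
$$V(m;\nu)=L(m;\nu)^2-\big(L(m;\nu)-S(m)\big)^2 .$$

*(b) If $v^2=V(g,\pi;\nu)$ with $v>0$, then $L(f/v;\nu)\le v$.*

*(c) There is a unique $\kappa>0$ for which the numbers $\pi_i'=r_i/\sqrt{\kappa^2+f_i^2}$ sum to one. The matched strategy with $m=f/\kappa$ has probabilities $\pi'$ and the same vector $f$, and*
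$$V(f/\kappa;\nu)=V(g,\pi;\nu)-\Delta,\qquad\Delta=\sum_i\pi_i\Big(\frac{r_i}{\pi_i}-\frac{r_i}{\pi_i'}\Big)^2 .$$
*The gain $\Delta$ does not depend on $\nu$, and is positive unless $(g,\pi)$ is matched.*

Apply (c) to passive learning, that is, to $g=\mu(\theta_0)$ and $\pi_i=1/N$. The improved strategy samples with
$$\pi_i'=\frac{r_i}{\sqrt{\kappa^2+N^2r_i^2\mu_i(\theta_0)^2}} .$$
By (2), its variance is smaller by at least $\Delta$ for *every* labelling with optimal parameter $\theta_0$. No error function has to be estimated. The same construction improves probabilistic uncertainty sampling.

Leverage sampling is already matched, but it may anticipate the wrong variance. The next result identifies the one working model that cannot.

**Proposition 2**
*The function*
$$\Lambda(\beta)=\sum_i\sqrt{r_i^2+(\beta^Tx_i)^2}-\beta^T\tau(\theta_0)$$
*has a unique minimiser $\beta^*$. Put $\Phi=\Lambda(\beta^*)$ and*
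$$g_i^*=\frac{\beta^{*T}x_i}{\sqrt{r_i^2+(\beta^{*T}x_i)^2}},\qquad \pi_i^*=\frac{r_i^2}{\Phi\sqrt{r_i^2+(\beta^{*T}x_i)^2}} .\tag{4}$$

*(a) This strategy is matched and calibrated, and*
$$V(g^*,\pi^*;\nu)=\Phi^2\quad\text{for all }\nu\in\mathcal N(\theta_0).$$
*In particular, its actual variance equals its anticipated variance on every labelling with optimal parameter $\theta_0$.*

*(b) $\Phi=\max_{\nu\in\mathcal N(\theta_0)}\sum_ir_i\sqrt{1-\nu_i^2}$, and the maximum is attained only at $g^*$.*

*(c) Every other strategy has $V(g,\pi;g^*)>\Phi^2$.*

By (b), any other calibrated working model anticipates less than $\Phi^2$ for its matched strategy. By (c), it incurs more than $\Phi^2$ under a label distribution with the same optimal parameter. So (4) is the only matched and calibrated strategy that is never over-optimistic. It is also the unique minimax strategy, by the classical argument for Bayes rules of constant risk (Hodges and Lehmann, 1950).

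The probabilities (4) decay as the reciprocal of the margin $|\beta^{*T}x_i|$, whereas those of leverage sampling decay exponentially in $|\theta_0^Tx_i|$. Reciprocal margins appear for a different purpose in the mistake bounds of Cesa-Bianchi et al. (2006).

We next let the labels choose the strategy. Take any vectors $\phi_i$ with $\|\phi_i\|\le1$, in any dimension, and put $m_i(\beta)=\beta^T\phi_i$. Since $L$ is affine in the labels, the pseudo-labels estimate it too, with a variance that is again controlled by $L$. Algorithm 1 exploits this feedback.

---

**Algorithm 1** Active learning with a fitted Matusita loss

Fix $B>0$. Put $a_t=\sqrt{t+144B^2}-12B$ and $\hat y_0=0$. For $t=1,2,\dots$:

1. Choose $\beta_t$ to minimise $L(m(\beta);\hat y_{t-1})$ over $\|\beta\|\le B\sqrt{a_{t-1}/(a_{t-1}+2B)}$.
2. Query one instance using the matched strategy (3) with scores $m(\beta_t)$, and form $\tilde y_t$ by (1).
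3. Set $\hat y_t=\hat y_{t-1}+(1-a_{t-1}^2/a_t^2)(\tilde y_t-\hat y_{t-1})$.

---

**Proposition 3**
*For every pool, every labelling and every $t\ge1$, Algorithm 1 satisfies $\mathrm E\hat y_t=y$ and*
$$\Big(\mathrm E\|T(\hat y_t)-T(y)\|_W^2\Big)^{1/2}\le\Big(1+\frac{24B}{\sqrt t}\Big)\frac{L_B}{\sqrt t},\qquad L_B=\min_{\|\beta\|\le B}L(m(\beta);y).$$

By Proposition 1b, $L_B^2\le V(g,\pi;y)$ for every strategy whose scores $f/v$ lie in the class, even one chosen with knowledge of all labels. The cost of learning is purely multiplicative and vanishes when $t\gg B^2$. With $\phi_i=e_i:=W^{1/2}x_i/r_i$ and $B\ge\|W^{-1/2}\beta^*\|$, we have $L_B=\Phi$. Appendix B gives a version for several classes and for bounded outcomes.

It remains to remove the dependence of $W$ on $\theta_0$ and to pass to prediction error. We also allow a list of competing schemes $\pi^{(1)}(\theta),\dots,\pi^{(J)}(\theta)$. Let $\Theta=\{\|\theta\|\le R+1\}$ and assume that

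**A1** $1/R\le\|x_i\|\le R$ for all $i$, and $\sum_ix_ix_i^T\succeq(N/R)I$;

**A2** $\|\theta_0\|\le R$;

**A3** on $\Theta$, each $\log(N\pi_i^{(j)}(\theta))$ is bounded by $R'$ in absolute value and is $R'$-Lipschitz.

Under A1, assumption A3 holds for passive learning, for entropy-based uncertainty sampling and for both schemes in Corollary 1 of Imberg et al. (2020). Below, $c$ and $C$ denote positive constants depending only on $p,R,R',J$.

The learner has two stages. It first makes $\lceil t^{2/3}\rceil$ uniform draws with $g=0$, averages the pseudo-labels and minimises the estimated loss over $\Theta$, obtaining $\tilde\theta$. It spends the remaining draws on Algorithm 1, with $W=W(\tilde\theta)$, $B=\log t$ and
$$\phi_i\propto\big(e_i,\ f_i^{(1)}/\sqrt N,\ \dots,\ f_i^{(J)}/\sqrt N\big),\qquad f_i^{(j)}=r_i\mu_i/\pi_i^{(j)} .$$
These quantities are evaluated at $\tilde\theta$, and one common factor makes $\max_i\|\phi_i\|=1$. The output $\hat\theta$ minimises the second-stage unbiased loss estimate over $\Theta$.

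**Corollary 1**
*Assume A1–A3. Let $V_j=V(\mu(\theta_0),\pi^{(j)}(\theta_0);y)$, and let $\Delta_j$ be the corresponding gain in Proposition 1c. Compute these and $\Phi$ with $W(\theta_0)$. Then, for $t\ge C$,*
$$t\,\mathrm E\,\mathcal E(\hat\theta,\theta_0)\le(1+Ct^{-1/3})\min\{\Phi^2,\ V_1-\Delta_1,\ \dots,\ V_J-\Delta_J\}.$$

The bound is uniform over labellings and pool sizes. To first order, one learner thus matches leverage sampling on every labelling, strictly beats each unmatched competitor, and never exceeds $\Phi^2/t$.

No learner can guarantee less than $\Phi^2/t$ when $t\ll N$. This follows by applying the van Trees argument (Gill and Levit, 1995) at $g^*$; see Armstrong (2022) for related bounds on adaptive designs.

**Proposition 4**
*Assume A1, $\|\theta^*\|\le R$ and $C\le t\le N$. Consider any learner that observes at most $t$ labels and returns $\hat\theta\in\mathbb R^p$. It may be adaptive, randomised and biased. There is a labelling with $\|\theta_0-\theta^*\|\le Ct^{-1/3}$ for which*
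$$t\,\mathrm E\,\mathcal E(\hat\theta,\theta_0)\ge\big(1-Ct^{-1/3}-C\sqrt{t/N}\big)\Phi^2,$$
*where $\Phi$ is computed at $\theta_0$.*

## 4 Analytical evaluation

### 4.1 Methods

Let $k\ge4$ and $p\ge2$. The pool contains equally many copies of each vector $(j,w)$ with $j\in\{\pm1,\dots,\pm k\}$ and $w\in\{-1,1\}^{p-1}$. Take $\theta_0=(\frac12,0,\dots,0)$, so that $j$ is the fitted log-odds and $k$ measures the strength of the signal. We use the first error criterion.

### 4.2 Results

**Proposition 5**
*Up to absolute constant factors, $V/N$ takes the following values.*

| Strategy | At $\nu=\mu(\theta_0)$ | Maximum over $\mathcal N(\theta_0)$ |
|---|---|---|
| Passive learning | $p$ | $p+k$ |
| Leverage sampling | $p/k$ | at least $\sqrt p\,e^{k/2}/k$ |
| Strategy (4) | $k+p(\log k)/k$ | $k+p(\log k)/k$ |

Leverage sampling anticipates a $k$-fold gain over passive learning, but can lose a factor exponential in $k$. In the unfavourable case, the expected fraction of labels on the wrong side of the boundary is below $1/k^2$.

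When $p\ge k^2$, strategy (4) secures the anticipated gain up to a factor $\log k$, with no modelling assumption. When $p\le k$, Proposition 4 shows that no learner improves the worst case of passive learning by more than a constant factor, as $t\to\infty$ and $t/N\to0$. The last row also shows that exactness has a price when the logistic model is correct. The learner of Corollary 1 avoids this price asymptotically if leverage sampling is on its list.

## 5 Conclusion

For binary labels, the variance of an unbiased active learner is affine in the labels, and the score equation fixes $p$ linear functions of them. This makes room for one working model whose anticipated variance is exact. It also allows unmatched schemes to be improved without further labels, and good schemes to be learned by convex optimisation.

Proposition 3 is dimension-free for a given norm, but the constants in Corollary 1 depend on the dimension and the signal strength. Our schemes sample with replacement, and we do not claim optimality when a fixed fraction of the pool is labelled. Their performance on benchmark data remains to be studied.

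## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bach, F. R. (2007). Active learning for misspecified generalized linear models. In *NIPS 19*.

Cassel, C. M., Särndal, C. E., and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63.

Cesa-Bianchi, N., Gentile, C., and Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *JMLR*, 7.

Chen, F., Ge, S., Qian, J., and Harshaw, C. (2026). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.

Ganti, R. and Gray, A. (2012). UPAL: Unbiased pool based active learning. In *AISTATS*.

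Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

He, H. Y. and Owen, A. B. (2014). Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21.

Imberg, H., Axelson-Fisk, M., and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Imberg, H., Jonasson, J., and Axelson-Fisk, M. (2020). Optimal sampling in unbiased active learning. *PMLR*, 108:559–569.

Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. *JASA*, 77.

Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58.

Li, P., Zrnic, T., and Candès, E. J. (2025). Robust sampling for active statistical inference. arXiv:2511.08991.

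Nock, R. and Nielsen, F. (2009). Bregman divergences and surrogates for learning. *IEEE TPAMI*, 31.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization. *International Journal of Biostatistics*, 4.

Schmutz, H., Kadri, H., and Artières, T. (2026). Online active testing: Adaptive importance sampling for unbiased risk estimation in data streams. arXiv:2612.05567.

Wu, S., Nair, Y., Maechler, A., and Candès, E. J. (2026). Pro-active inference. arXiv:2610.34681.

Zhang, T., Ning, Y., and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. *Journal of Computational and Graphical Statistics*, 30.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. In *ICML*.

## Appendix A: Proofs

### Proof of Proposition 1

(a) By (3), the $i$th term of $V(m;\nu)$ is
$$S\,r_i\Big(\frac{1+2m_i^2}{\sqrt{1+m_i^2}}-2\nu_im_i\Big)=S\,r_i\Big(2\sqrt{1+m_i^2}-2\nu_im_i-\frac1{\sqrt{1+m_i^2}}\Big).$$
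Summing gives $V=S(2L-S)=L^2-(L-S)^2$.

(b) In terms of $f$,
$$V(g,\pi;\nu)=\sum_i\Big(\frac{r_i^2}{\pi_i}+\pi_if_i^2-2r_if_i\nu_i\Big).\tag{5}$$
The inequality of arithmetic and geometric means gives
$$r_i\sqrt{1+f_i^2/v^2}\le\frac{r_i^2}{2v\pi_i}+\frac{v\pi_i}2\Big(1+\frac{f_i^2}{v^2}\Big).$$
Hence $L(f/v;\nu)\le V/(2v)+v/2=v$.

(c) As $\kappa$ runs through $(0,\infty)$, the sum $\sum_ir_i/\sqrt{\kappa^2+f_i^2}$ decreases strictly and continuously from $\sum_i\pi_i/|g_i|\in(1,\infty]$ to $0$. This determines $\kappa$. Substituting $m=f/\kappa$ in (3) gives $S=\kappa$, probabilities $\pi'$, and imputed values $g'$ with $r_ig_i'/\pi_i'=f_i$.

The terms of (5) that contain $\nu$ therefore agree for the two strategies. Since $f_i^2=r_i^2/\pi_i'^2-\kappa^2$ and $\sum_i(\pi_i-\pi_i')=0$, the difference of the two values of $V$ is
$$\sum_ir_i^2\Big(\frac1{\pi_i}-\frac1{\pi_i'}+\frac{\pi_i-\pi_i'}{\pi_i'^2}\Big)=\Delta .$$
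If $\Delta=0$, then $\pi=\pi'$ and so $g=g'$. ∎

### Proof of Proposition 2

The features span $\mathbb R^p$, so $\Lambda$ is strictly convex. It is coercive because
$$\Lambda(\beta)\ge\sum_i(1-|\mu_i(\theta_0)|)\,|\beta^Tx_i|.\tag{6}$$
Thus $\beta^*$ exists and is unique. The equation $\nabla\Lambda(\beta^*)=0$ says that $T(g^*)=\tau(\theta_0)$, so $g^*$ is calibrated.

(a) Put $m_i^*=\beta^{*T}x_i/r_i$. For $\nu\in\mathcal N(\theta_0)$ we have $\sum_ir_i\nu_im_i^*=\beta^{*T}\tau(\theta_0)$, and hence $L(m^*;\nu)=\Phi$. Direct substitution gives $L(m^*;g^*)=S(m^*)$, so $S(m^*)=\Phi$. Therefore (4) is the matched strategy with scores $m^*$, and Proposition 1a gives $V=\Phi^2$.

(b) By Cauchy–Schwarz, $\sqrt{1-\nu_i^2}+\nu_im_i^*\le\sqrt{1+m_i^{*2}}$, with equality only if $\nu_i=g_i^*$. Multiply by $r_i$, sum, and use $L(m^*;\nu)=\Phi$.

(c) Again by Cauchy–Schwarz,
$$V(g,\pi;g^*)=\sum_i\frac{r_i^2\{1-g_i^{*2}+(g_i-g_i^*)^2\}}{\pi_i}\ge\Big(\sum_ir_i\sqrt{1-g_i^{*2}}\Big)^2=\Phi^2 .$$
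Equality requires $g=g^*$ and $\pi=\pi^*$. ∎

### Proof of Proposition 3

Write $L(\beta)=L(m(\beta);y)$, and let $\beta^\circ$ attain $L_B$. The function $\psi(u)=\sqrt{1+u^2}-u$ satisfies $\psi(u/\lambda)\le\lambda\psi(u)$ for $\lambda\ge1$. For $u\le0$ this holds because $\psi$ is decreasing. For $u>0$ it follows from $\psi(u/\lambda)=\lambda/(\sqrt{\lambda^2+u^2}+u)$. Also $\psi(u)\ge1/(1+2B)$ for $|u|\le B$. Hence
$$L(\beta^\circ/\lambda)\le\lambda L_B,\qquad L(0)\le(1+2B)L_B.\tag{7}$$

Since $a_t^2+24Ba_t=t$, the increments $d_t=a_t^2-a_{t-1}^2$ satisfy
$$\frac1{d_t}=1+\frac{24B}{a_t+a_{t-1}} .$$
Step 3 gives $\hat y_t=a_t^{-2}\sum_{s\le t}d_s\tilde y_s$. Each $\tilde y_s$ has conditional mean $y$ given the past, and the weights are deterministic and sum to one. This proves unbiasedness.

Put $D_t=\sum_i(\hat y_{t,i}-y_i)r_i\phi_i$. Given the past, the variance of $T(\tilde y_s)$ in the $W$-norm and that of $\sum_i\tilde y_{s,i}r_i\phi_i$ in the Euclidean norm are both at most $V(m(\beta_s);y)$, because $\|\phi_i\|\le1$. By Proposition 1a and the orthogonality of martingale increments,
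$$\max\big\{\mathrm E\|T(\hat y_t)-T(y)\|_W^2,\ \mathrm E\|D_t\|^2\big\}\le a_t^{-4}\sum_{s\le t}d_s^2\,\mathrm EL(\beta_s)^2.\tag{8}$$

We prove by induction that $\mathrm EL(\beta_t)^2\le L_B^2/d_t$. Once this holds up to time $t$, the right side of (8) is at most $L_B^2/a_t^2$.

For $t=1$ we have $\beta_1=0$ and $d_1^{-1/2}=\sqrt{1+144B^2}+12B\ge1+2B$, so (7) suffices.

For $t\ge2$, put $q=2B/a_{t-1}$ and $\lambda=\sqrt{1+q}$. Step 1 minimises $L(\beta)-\beta^TD_{t-1}$ over the ball of radius $B/\lambda$, which contains $\beta^\circ/\lambda$. Therefore
$$0\le L(\beta_t)\le L(\beta^\circ/\lambda)+\frac{2B}\lambda\|D_{t-1}\| .$$
Minkowski's inequality, (7) and the induction hypothesis give
$$\mathrm EL(\beta_t)^2\le\Big(\lambda+\frac q\lambda\Big)^2L_B^2=\frac{(1+2q)^2}{1+q}L_B^2\le\Big(1+\frac{8B}{a_{t-1}}\Big)L_B^2 .$$
The sequence $a_t$ is concave with $a_0=0$, so $a_t\le2a_{t-1}$. The last factor is thus at most $1/d_t$, which completes the induction. Finally,
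$$\frac1{a_t}=\frac{\sqrt{t+144B^2}+12B}t\le\frac1{\sqrt t}+\frac{24B}t .\qquad∎$$

### Consequences of A1

On $\Theta$, the matrices $H/N$ and $M^TM/N$ are $C$-Lipschitz and have eigenvalues in $[c,C]$. The same then holds for $NW$. By the score equation, $\mathcal E$ depends on the labels only through its second argument. For $\theta,\theta'\in\Theta$ we obtain the following facts.

**F1.** $c\le\sqrt N\,r_i(\theta)\le C$ and $W(\theta)\preceq(1+C\|\theta-\theta'\|)W(\theta')$.

**F2.** Both $\mathcal E(\theta,\theta')$ and $\|\tau(\theta)-\tau(\theta')\|^2_{W(\theta')}$ lie between $cN\|\theta-\theta'\|^2$ and $CN\|\theta-\theta'\|^2$. By Taylor's theorem, they differ by at most $CN\|\theta-\theta'\|^3$.

**F3.** Let $\|\theta'\|\le R$, and let $\theta_v$ minimise the loss over $\Theta$ with $T(y)$ replaced by $v$. Strong convexity gives $\|\theta_v-\theta'\|\le C\|v-\tau(\theta')\|/N$. If this bound is below one, then $\theta_v$ is interior and $\tau(\theta_v)=v$.

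**F4.** Form $\Lambda$ from $W(\theta')$ and $\tau(\theta)$. By Proposition 2b, its minimum is at least $c\sqrt N$. By (6) and A1, $\Lambda(\beta)\ge cN\|\beta\|$, while $\Lambda(0)\le C\sqrt N$. So its minimiser has norm at most $C/\sqrt N$.

### Proof of Corollary 1

Let $\delta=\|\tilde\theta-\theta_0\|\le C$. The pilot estimate of $T(y)$ has mean squared error at most $CN^2t^{-2/3}$, so $\mathrm E\delta\le Ct^{-1/3}$ by F3. Let $V_0$ be the minimum in the statement. We condition on the pilot and show that
$$L_B\le(1+C\delta)\sqrt{V_0},\qquad V_0\ge cN.\tag{9}$$

First form $\Lambda$ from $W(\tilde\theta)$ and $\tau(\theta_0)$. By Proposition 2b and F1, its minimum is at most $(1+C\delta)\Phi$. The factor normalising the $\phi_i$ lies in $[c,1]$. So, by F4, the minimising scores equal $m(\beta)$ for some $\|\beta\|\le C\le B$. Thus $L_B\le(1+C\delta)\Phi$, and $\Phi^2\ge cN$ by F4.

Next fix $j$, drop it from the notation, and apply Proposition 1c at $\theta_0$. We have $\pi_i=r_i/\sqrt{\kappa_i^2+f_i^2}$ with $\kappa_i=r_i\sqrt{1-\mu_i^2}/\pi_i\ge c\sqrt N$. Since $\pi$ and $\pi'$ both sum to one, $\kappa\ge\min_i\kappa_i$. Hence $|f_i|/\kappa\le C$, and the improved strategy has $|g_i'|\le1-c$. Its value $v^2=V_j-\Delta_j$ therefore satisfies
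$$v^2\ge\Big(\sum_ir_i|y_i-g_i'|\Big)^2\ge cN .$$
Proposition 1b, applied to the improved strategy, gives $L(f(\theta_0)/v;y)\le v$ with weights $r_i(\theta_0)$.

The scores $f(\tilde\theta)/v$ equal $m(\beta)$ for some $\|\beta\|\le C$, and they differ entrywise from $f(\theta_0)/v$ by at most $C\delta$. The function $\log\psi=-\operatorname{arsinh}$ is 1-Lipschitz, and the weights $r_i$ change by a factor of at most $1+C\delta$. So $L_B\le(1+C\delta)v$, which proves (9).

Let $n=t-\lceil t^{2/3}\rceil$ and $\xi=T(\hat y_n)-T(y)$. Proposition 3, F1 and (9) give
$$\mathrm E\|\xi\|^2_{W(\theta_0)}\le(1+Ct^{-1/3})V_0/t .$$
Moreover,
$$\mathcal E(\hat\theta,\theta_0)\le\|\xi\|^2_{W(\theta_0)}+C\|\xi\|^3/N^2 .$$
For $\|\xi\|\le cN$ this follows from F2 and F3, and otherwise from $\mathcal E\le CN$.

By (3), all sampling probabilities are at least $c/(NB)$. Thus $\xi$ is a sum of $n$ martingale increments bounded by $CBN\,d_s/a_n^2\le CBN/n$. The Azuma–Hoeffding inequality, applied in each coordinate, gives $\mathrm E\|\xi\|^3\le CB^3N^3n^{-3/2}$. Since $V_0\ge cN$ and $B=\log t$, the cubic term contributes at most $Ct^{-1/3}V_0/t$. ∎

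### Proof of Proposition 4

Compute $W,r_i,e_i,\beta^*,g^*$ at $\theta^*$, and write $\Phi_*$ for the value of $\Phi$ there. By F1 and F4, $\sigma_i=\sqrt{1-g_i^{*2}}\ge c$. Let $h=t^{-1/3}$. Draw $u\in\mathbb R^p$ so that $u/h$ has a fixed smooth density, supported in the unit ball and with finite Fisher information. Given $u$, draw independent labels with means
$$\nu_i(u)=g_i^*+\sigma_iu^Te_i .$$
Then $\zeta(u)=\mathrm E[W^{1/2}T(y)\mid u]=\sum_i\nu_i(u)r_ie_i$ has divergence $\sum_ir_i\sigma_i=\Phi_*$.

We may assume that the learner queries exactly $t$ distinct instances. Given its internal randomness, the likelihood of its observations is $\prod_s(1+y_{I_s}\nu_{I_s}(u))/2$. The score is a sum of martingale increments, with conditional mean squared norms $\sigma_{I_s}^2/(1-\nu_{I_s}^2)\le1+Ch$. The gradient $G$ in $u$ of the log joint density therefore satisfies
$$\mathrm E\|G\|^2\le t(1+Ch)+Ch^{-2}\le t(1+C'h).$$
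For a bounded estimator $\hat\zeta$, integration by parts gives $\mathrm E[(\hat\zeta-\zeta(u))^TG]=\Phi_*$. By Cauchy–Schwarz, $\mathrm E\|\hat\zeta-\zeta(u)\|^2\ge(1-Ch)\Phi_*^2/t$. Also
$$\mathrm E\|W^{1/2}T(y)-\zeta(u)\|^2\le\sum_ir_i^2\le C\Phi_*^2/N .$$
Minkowski's inequality now gives
$$\mathrm E\|\hat\zeta-W^{1/2}T(y)\|^2\ge\big(1-Ch-C\sqrt{t/N}\big)\Phi_*^2/t.\tag{10}$$

By Hoeffding's inequality, the event $A=\{\|T(y)-\tau(\theta^*)\|\le CNh\}$ fails with probability at most $C\exp(-ct^{1/3})$. On $A$, F3 shows that $\theta_0$ exists and $\|\theta_0-\theta^*\|\le Ch$.

Put $\theta'=\hat\theta$ if $\|\hat\theta-\theta^*\|\le C_1h$, and $\theta'=\theta^*$ otherwise. Both criteria are non-decreasing along rays from $\theta_0$. So F2 gives $\mathcal E(\theta',\theta_0)\le\mathcal E(\hat\theta,\theta_0)$ on $A$, if $C_1$ is a large enough constant.

Take $\hat\zeta=W^{1/2}\tau(\theta')$ in (10). The squared error is at most $(1+Ch)\mathcal E(\theta',\theta_0)$ on $A$, by F1 and F2, and at most $CN\le C'\Phi_*^2$ everywhere. Hence $\mathrm E[\mathcal E(\hat\theta,\theta_0)\mathbf 1_A]$ obeys the bound (10) with a larger constant. Some fixed labelling in $A$ then obeys it too.

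For that labelling, Proposition 2b, F1 and F4 give
$$\Phi\le(1+Ch)\big(\Phi_*+\|\beta^*\|\,\|\tau(\theta_0)-\tau(\theta^*)\|\big)\le(1+C'h)\Phi_* .\qquad∎$$

### Proof of Proposition 5

All implied constants are absolute. Call $|x_{i1}|$ the level of instance $i$. Each level $j=1,\dots,k$ contains $N/k$ instances, and on it $1-\mu_i^2\asymp e^{-j}$. The matrix $H$ is diagonal with entries $\asymp N/k$, so $r_i^2\asymp k(j^2+p)/N$.

For $\nu\in\mathcal N(\theta_0)$, let $\varepsilon_j$ be the average probability on level $j$ that $y_i\ne\operatorname{sign}x_{i1}$. The first coordinate of the score equation is
$$\sum_jj\varepsilon_j=s,\qquad s=\sum_{j=1}^k\frac j{1+e^j}\in(\tfrac14,1).\tag{11}$$
Conversely, any $\varepsilon\in[0,1]^k$ satisfying (11) gives a calibrated vector $\nu_i=(1-2\varepsilon_j)\operatorname{sign}x_{i1}$, since the other coordinates vanish by symmetry. Let $\nu^\dagger$ correspond to $\varepsilon_k=s/k$ and $\varepsilon_j=0$ otherwise. The average of $\mathrm E(y_i-\mu_i)^2$ on level $j$ lies between $\varepsilon_j$ and $4\varepsilon_j+4e^{-2j}$.

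*Passive learning.* At $\nu=\mu$, we have $V=N\sum_ir_i^2(1-\mu_i^2)=Np/2$. In general, (11) gives
$$V/N\lesssim\sum_j(j^2+p)(\varepsilon_j+e^{-2j})\lesssim k+p .$$
At $\nu^\dagger$, we have $V/N\gtrsim k$.

*Leverage sampling.* Here $S\asymp\sqrt{N/k}\sum_j\sqrt{j^2+p}\,e^{-j/2}\asymp\sqrt{Np/k}$, and $V=S^2$ at $\nu=\mu$. At $\nu^\dagger$, level $k$ alone gives
$$V\gtrsim S\cdot\frac Nk\sqrt{\frac{k(k^2+p)}N}\,\frac{e^{k/2}}k\gtrsim\frac{N\sqrt p\,e^{k/2}}k .$$

*Strategy (4).* Let $Q=\sum_j(j^2+p)/j\asymp k^2+p\log k$. By concavity, Cauchy–Schwarz and (11),
$$\sum_ir_i\sqrt{1-\nu_i^2}\lesssim\sqrt{N/k}\sum_j\sqrt{(j^2+p)\varepsilon_j}\le\sqrt{NsQ/k}.$$
The choice $\varepsilon_j=s(j^2+p)/(j^2Q)$ satisfies (11). It has $\varepsilon_j\le\frac12$, since $Q\ge10+2p$, and so attains this bound up to a constant. By Proposition 2, $V/N=\Phi^2/N\asymp Q/k$ throughout $\mathcal N(\theta_0)$. ∎

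## Appendix B: Several classes and bounded outcomes

Suppose that $T=\sum_iz_i$, where each unknown $z_i$ lies in a known compact set $A_i\subset\mathbb R^p$ with at least two points. Absorb $W^{1/2}$ into the $z_i$. This covers the sufficient statistic of multinomial logistic regression, and of any canonical generalised linear model with bounded outcomes.

Given $\beta$, put $\gamma=\sqrt{1+\|\beta\|^2}$. Let $c_i$ minimise the coercive function $\gamma\max_{z\in A_i}\|z-c\|+\beta^Tc$, and put $\rho_i=\max_{z\in A_i}\|z-c_i\|$ and $s_i=\rho_i/\gamma$. Impute $c_i+s_i\beta$ for $z_i$, and sample with probabilities $s_i/S$, where $S=\sum_is_i$. Define
$$L(\beta)=\sum_i(\gamma\rho_i+\beta^Tc_i)-\beta^TT .$$
Expanding the square gives
$$\|z_i-c_i-s_i\beta\|^2/s_i\le2\{\gamma\rho_i+\beta^T(c_i-z_i)\}-s_i .$$
So the variance of one draw is at most $S(2L-S)\le L(\beta)^2$.

The expression in braces equals $\rho_i(\sqrt{1+\|\beta\|^2}-w_i\|\beta\|)$ for some $|w_i|\le1$. This is $\rho_i$ times a convex combination of $\psi(\|\beta\|)$ and $\psi(-\|\beta\|)$. Shrinking $\beta$ while keeping the centres $c_i$ fixed therefore proves (7).

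Run Algorithm 1 with these strategies, using the current estimate $\hat T_{t-1}$ in place of $T$ in Step 1. The proof of Proposition 3 applies with $D_t=\hat T_t-T$ and gives the same bound, with $L_B=\min_{\|\beta\|\le B}L(\beta)$.
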